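\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bs}{\beta^\star}
\newcommand{\eTF}{\epsilon_{\rm TF}}
\newcommand{\yTF}{\widehat y_{\rm TF}}

\title{Transformers of Bounded Size:\\ Rate-Optimal In-Context Learning in Path Space}
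\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) asks a transformer with frozen weights to solve a new task from the examples in its prompt. Cheng, Guo and Hambly proved that a causal softmax transformer with signature features can do so for functionals of dependent paths. Their network has $\cO(\eTF^{-3})$ layers at accuracy $\eTF$, and therefore grows polynomially with the context length $N$. We show that, under the same assumptions, both depth and width can be independent of $N$. We also improve the statistical rate from $s\log(PN)/N$ to the minimax rate $s\log(eP/s)/N$, where $s$ of the $P$ features are active. One network attains this rate at the unknown noise level of each task, and the signature approximation need only hold in $L^4$.

The proof combines a sparse regression algorithm whose length does not depend on the accuracy with a way of dividing by means of the causal mask. In contrast, unmasked linear or ReLU attention of bounded width needs $\Omega(\log\log N)$ layers.
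\end{abstract}

\section{Introduction}

\paragraph{In-context learning and transformer size.}
A common explanation of ICL is that the layers of a transformer run an optimization algorithm on the demonstrations \cite{akyurek,bai}. Since the statistical error decreases with the number $N$ of demonstrations, longer prompts call for more iterations and hence for larger networks.

Much work has gone into slowing this growth. The in-context Lasso of Bai et al.\ \cite{bai} has depth polynomial in the inverse accuracy. Liu et al.\ \cite{liu} obtain logarithmic depth for sparse recovery with ReLU attention and noiseless IID data. For dense regression, Newton iterations give doubly logarithmic depth \cite{fu,giannou24}. In nonparametric regression, Ching et al.\ \cite{ching} reach the minimax rate with $\Theta(\log N)$ layers of linear attention. Anato et al.\ \cite{anato} need only ten softmax layers, but their width is polynomial in $N$. If layer normalization is added to the architecture, it can perform division \cite{akyurek}, which gives a network of fixed size for a single regressor \cite{hagiwara}.

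\paragraph{ICL with path signatures.}
Cheng, Guo and Hambly \cite{cgh} extended this theory to demonstrations that are successive segments of one stochastic process. They embed each segment by $P$ signature features and assume that the target is uniformly within $\epsilon$ of an $s$-sparse linear combination of them. Their main result \cite[Theorem~3.2]{cgh} is a two-head causal softmax transformer with
\begin{equation}\label{eq:old}
 \text{risk}\le C\Big(\epsilon^2+\frac{\sigma^2s\log(PN)}N+\frac1{PN^2}\Big)+\eTF^2,
 \qquad \text{depth}=\cO(\eTF^{-3}).
\end{equation}
To bring $\eTF^2$ down to $1/N$, this construction uses at least of order $N^{3/2}$ layers. Its Lasso penalty is tuned to $\epsilon$ and to the noise level $\sigma$. Moreover, the constant that its proof gives for the noise term is of order $P^2$ for isotropic features.

This raises a question: can a transformer attain the optimal rate without growing with its context?

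\paragraph{Our work.}
We answer this question affirmatively, in the architecture of \cite{cgh}, which has neither positional encodings nor layer normalization.
\begin{itemize}
\item We construct a transformer of width $\cO(P)$ whose depth is $s^2+s\sqrt\kappa$ up to logarithms of $P$ and of a condition number $\kappa$. This depth suffices for any accuracy polynomial in $1/N$, so the term $\eTF^2$ can be dropped from \eqref{eq:old} (Theorem~\ref{thm:main}, Corollary~\ref{cor:cgh}). To our knowledge, this is the first rate-optimal construction for in-context sparse regression whose size is independent of $N$, even for IID data.
\item We prove the rate $\sigma^2s\log(eP/s)/N$, with a constant that is absolute for isotropic IID features. The network adapts to the $\sigma$ and $\epsilon$ of each task, and our assumptions are weaker than those of \cite{cgh}.
\item We show that the Lasso objective itself can be minimized with $\cO(\log\log(1/\eTF))$ layers for fixed $P$ (Proposition~\ref{prop:lasso}). We also show that bounded size is impossible with unmasked linear or ReLU attention (Proposition~\ref{prop:lower}).
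\end{itemize}

Several ingredients come from earlier work. For independent noise, the rate is known for the Lasso and Slope \cite{blt}, also with unknown variance \cite{derumigny}. Restarted accelerated methods for sparse recovery appear in \cite{roulet,adcock}, and adaptation by nested regions in \cite{lepski,juditsky}. Identifying one variable per round is the idea of Tardos \cite{tardos}; under a restricted isometry condition, CoSaMP also has an iteration count independent of the accuracy \cite{cosamp}. Our gradient layer is that of \cite{cgh}. Products by linearized softmax appear in \cite{giannou23}, the recovery of positions from a causal mask in \cite{kazemnejad}, and exponential sums for $1/x$ in \cite{braess}. The new steps are division in bounded depth through the mask, and a continuous, noise-blind algorithm of bounded length that needs curvature only at the true support.

\section{Preliminaries}

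From now on, $C$, $c$ and the constants in $\cO(\cdot)$ are absolute unless stated otherwise. We write $\clip_I$ for the coordinatewise projection onto an interval $I$, and $\norm v_G^2=v^\top Gv$.

\subsection{Transformer Architecture}

\begin{definition}[Transformer]\label{def:tf}
A layer acts on tokens $h_0,\ldots,h_{N+1}$ by a two-head masked softmax attention block,
\[
 h_t\mapsto h_t+\sum_{j=1}^2\sum_{i=0}^t
 \frac{\exp\langle Q_j^\top h_t,K_j^\top h_i\rangle}
 {\sum_{k=0}^t\exp\langle Q_j^\top h_t,K_j^\top h_k\rangle}V_j^\top h_i,
\]
followed by an MLP block $h_t\mapsto h_t+W_2\ReLU(W_1^\top h_t)$. A transformer is a composition of layers. We call it \emph{narrow} if its head dimension is $P+1$, its MLP width is $4P$, and its token dimension is $\cO(P)$.
\end{definition}
The heads and MLPs of a narrow transformer are no larger than those in \cite{cgh}. Its tokens are longer by a constant factor.

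\subsection{Path Representation}

For a path $x:[0,1]\to\R^d$, set $x^{(0)}_t=t$. The pruned signature $\psi(x)\in\R^P$ of level $M$, where $P=(d+1)^M$, lists the constant $1$ and the Stratonovich integrals
\[
 \int_{0<t_1<\cdots<t_k<1}\mathrm dx^{(i_1)}_{t_1}\cdots\mathrm dx^{(i_k)}_{t_k},
 \qquad 1\le k\le M,\quad i_1,\ldots,i_k\in\{0,\ldots,d\},\quad i_k\ne0.
\]
Our upper bounds hold for any measurable feature map $\psi$, so normalized and lead--lag signatures are also covered.

\section{Theory of In-Context Learning at Bounded Size}

\subsection{Problem Formulation}

A task $w$ specifies a functional $f_w$ and the joint law $\P_w$ of a process $Z$ and noises $\xi_i$. The paths and labels are $X_i=(Z_{i-1+t})_{0\le t\le1}$ and $Y_i=f_w(X_i)+\xi_i$. The goal is to predict $f_w(X_{N+1})$ from $(X_i,Y_i)_{i\le N}$ and $X_{N+1}$. Put
\[
 \psi_i=\psi(X_i),\qquad G_N=\frac1N\sum_{i=1}^N\psi_i\psi_i^\top,\qquad b_N=\frac1N\sum_{i=1}^NY_i\psi_i.
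\]

\paragraph{Prompt format and readout.}
We use the prompt of \cite{cgh} with a longer block $\mathbf0$ of $\cO(P)$ zeros:
\[
 h_0=0,\qquad h_i=[\psi_i;Y_i;\mathbf0;1;0]\quad(1\le i\le N),\qquad
 h_{N+1}=[\psi_{N+1};0;\mathbf0;0;1].
\]
The last two coordinates are denoted by $b_{\rm d}$ and $b_{\rm q}$. The prediction $\yTF$ is the final value of the label coordinate of $h_{N+1}$. A prompt is \emph{$K$-bounded} if $\norm{\psi_i}_2\le K$ for $i\le N+1$ and $|Y_i|\le K$ for $i\le N$.

\subsection{Expressivity and Error-bound Analysis}

Fix $N\ge1$ and $1\le s<P$. The following assumptions are made for every task. Only the quantities indexed by $w$, and the set $S$, may vary between tasks.

\begin{Assumption}[Moments]\label{a:mom}
The variables $\norm{\psi_i}_2$, $i\le N+1$, and $Y_i$, $i\le N$, have fourth moments at most $B_0^4$. The matrix $\Sigma=\E_w[\psi_{N+1}\psi_{N+1}^\top\mid (X_i,Y_i)_{i\le N}]$ satisfies $\E_w\norm\Sigma_\op^2\le\Lambda^2$.
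\end{Assumption}
The bound $B_0$ may be crude, since it enters neither the risk nor the size of the network.

\begin{Assumption}[Sparse approximation in mean]\label{a:sparse}
There is a vector $\bs_w$ with $\norm{\bs_w}_2\le R$, supported in a set $S$ with $|S|\le s$, such that $\E_w|f_w(X_i)-\psi_i^\top\bs_w|^4\le\epsilon_w^4$ for $i\le N+1$.
\end{Assumption}
Approximation in mean admits targets that uniform approximation excludes. Along straight lines, a linear functional of $\psi$ is a polynomial in the slope, so its distance from the call payoff $(x_1-1)_+$ is unbounded.

\begin{Assumption}[Restricted strong convexity]\label{a:rsc}
Let $\mathcal C(S)=\{v:\norm{v_{S^c}}_1\le4\norm{v_S}_1\}$. There are $\alpha,D>0$ and $\kappa\ge1$ such that, on an event $\mathcal E$ of probability at least $1-\delta$, we have $\max_j(G_N)_{jj}\le D$ and
\begin{equation}\label{eq:rsc}
 \norm{G_N}_\op\le\kappa\alpha,\qquad v^\top G_Nv\ge\alpha\norm v_2^2\quad\text{for all }v\in\mathcal C(S).
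\end{equation}
\end{Assumption}

\begin{Assumption}[Noise]\label{a:noise}
For $t\in\R$ and $i\le N$, $\E_w[e^{t\xi_i}\mid X_1,\ldots,X_i,\xi_1,\ldots,\xi_{i-1}]\le e^{\sigma_w^2t^2/2}$.
\end{Assumption}

To state the depth, define
\[
 L_0=s^2+s\sqrt\kappa\log(2s)\log(2\kappa P),\qquad
 \ell_N(\zeta)=\log\Big(2+\frac{\log(1/\zeta)}{\log(N+1)}\Big).
\]

\begin{thm}[Rate-optimal ICL at bounded size]\label{thm:main}
Suppose Assumptions \ref{a:mom}--\ref{a:noise} hold. For any $\eTF>0$, there is a narrow transformer such that, for every task $w$,
\begin{equation}\label{eq:risk}
 \E_w\big(\yTF-f_w(X_{N+1})\big)^2\le
 C\Big[\Big(1+\frac\Lambda\alpha\Big)\epsilon_w^2
 +\frac{\Lambda D}{\alpha^2}\,\frac{\sigma_w^2s\log(eP/s)}N+\Lambda R^2\sqrt\delta\Big]+\eTF^2.
\end{equation}
With $\zeta=\min\{1/2,\,c\,\eTF/(R\sqrt\Lambda)\}$, its number of layers is at most
\begin{equation}\label{eq:depth}
 C\min\big\{L_0+\ell_N(\zeta),\ \sqrt\kappa\log(2s)\log(1/\zeta)\big\}.
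\end{equation}
Its weights depend only on $N,P,s,\alpha,\kappa,R,\Lambda,B_0$ and $\eTF$.
\end{thm}

If $\zeta\ge(N+1)^{-k}$, then $\ell_N(\zeta)\le\log(2+k)$, so the depth is bounded uniformly in $N$. The second entry of \eqref{eq:depth} is the smaller one at moderate accuracy.

\subsection{Comparison with Earlier Guarantees}

\paragraph{The assumptions of Cheng, Guo and Hambly.}
Let $S$ be the support of $\bs_w$, taken nonempty as in the proof of \cite[Lemma~4.2]{cgh}. The hypotheses behind \eqref{eq:old} are:
\begin{enumerate}
\item[(H1)] $\E_w\norm{\psi_i}_2^4\le B^4$ for all $i$;
\item[(H2)] $|S|\le s$, $\norm{\bs_w}_2\le R$ and $\sup_x|f_w(x)-\psi(x)^\top\bs_w|\le\epsilon$;
\item[(H3)] $v^\top\E_w[G_N]v\ge2\alpha\norm v_2^2$ on $\mathcal C(S)$;
\item[(H4)] with probability at least $1-c(PN)^{-4}$, $|v^\top(G_N-\E_wG_N)v|\le\alpha\norm v_2^2$ on $\mathcal C(S)$; and Assumption~\ref{a:noise} holds with $\sigma_w=\sigma$.
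\end{enumerate}

\begin{coro}\label{cor:cgh}
Under \textup{(H1)--(H4)}, there is a narrow transformer such that, for every task,
\[
 \E_w\big(\yTF-f_w(X_{N+1})\big)^2\le
 C\Big(\frac{B^2}\alpha\epsilon^2+\frac{B^4}{\alpha^2}\,\frac{\sigma^2s\log(eP/s)}N+\frac{B^2R^2}{P^2N^2}\Big).
\]
It has $\cO(L_0)$ layers with $\kappa=B^2/\alpha+3P$, whatever the values of $N,\sigma,\epsilon$ and $R$.
\end{coro}
\begin{proof}
We have $\E_wY_i^4\le C(R^4B^4+\epsilon^4+\sigma^4)$. Since $\norm\Sigma_\op\le\operatorname{tr}\Sigma$, Jensen's inequality allows $\Lambda=B^2$. Let $A=G_N-\E_wG_N$ and $k\in S$. On the event in (H4), testing with $e_k$ and $e_k\pm e_j$ gives $|A_{kk}|\le\alpha$ and $|A_{kk}+A_{jj}|\le2\alpha$. Hence $|A_{jj}|\le3\alpha$ for all $j$, and $\operatorname{tr}G_N\le B^2+3\alpha P$. Assumption~\ref{a:rsc} therefore holds with the stated $\kappa$, $D=B^2+3\alpha$ and $\delta=c(PN)^{-4}$. Also $2\alpha\le B^2$ by (H3). Apply Theorem~\ref{thm:main} with $\eTF=BR/(PN)$, for which $\ell_N(\zeta)\le C\log(2P)\le CL_0$.
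\end{proof}

The moment and Gram concentration conditions are verified in \cite[Section~3.4]{cgh} for dissipative diffusions, the CIR process and fractional OU processes. The corollary thus covers the same examples.

\paragraph{In-context Lasso.}
The estimator behind Theorem~\ref{thm:main} is not a Lasso with a fixed penalty. The theorem of \cite{cgh} also asserts that its network nearly minimizes
$J_\lambda(u)=\frac1{2N}\sum_{i\le N}(\psi_i^\top u-Y_i)^2+\lambda\norm u_1$.
This property can be kept, at the price of a constant exponential in $P$.

\begin{prop}\label{prop:lasso}
Let $\lambda,K,R,\gamma>0$ and $\Gamma=2+P+K+R+\lambda+1/\gamma$. There is a narrow transformer with $\cO(P5^P+\ell_N(1/\Gamma))$ layers, whose last token holds a vector $\widehat\beta$, such that on $K$-bounded prompts
\[
 J_\lambda(\widehat\beta)\le\min_{\norm u_\infty\le R}J_\lambda(u)+\gamma,\qquad
 |\yTF-\psi_{N+1}^\top\widehat\beta|\le\gamma.
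\]
On every prompt, $\norm{\widehat\beta}_\infty\le R$ and $|\yTF|\le R\sqrt P\norm{\psi_{N+1}}_2$.
\end{prop}
These four inequalities are all that \cite[Section~4.3]{cgh} uses about its network, with $K$ and $1/\gamma$ polynomial in $1/\eTF$. All three error bounds of \cite[Theorem~3.2]{cgh} therefore hold with $\cO(\log\log(1/\eTF))$ layers, the other parameters being fixed as they are there.

\subsection{Optimality}

\paragraph{The statistical rate.}
Let $Z$ be a Brownian motion, let $M=1$, and let the noise be independent and Gaussian. The $\psi_i$ are then IID, isotropic and sub-Gaussian, and $\Lambda=1$. For $N\ge Cs\log(eP/s)$, standard deviation bounds \cite[Chapters~4 and~9]{vershynin} give Assumption~\ref{a:rsc} with $\alpha=1/2$, $D=2$, $\kappa=C(1+P/N)$ and $\delta=Ce^{-cN}$. The noise term in \eqref{eq:risk} becomes $C\sigma_w^2s\log(eP/s)/N$, the minimax rate of sparse regression with Gaussian design \cite{verzelen}. In this example $B^4/\alpha^2\ge P^2$.

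\paragraph{The architecture.}
An \emph{unmasked polynomial transformer} replaces the softmax weights in Definition~\ref{def:tf} by $\varsigma(\langle Q_j^\top h_t,K_j^\top h_i\rangle)$ and sums over all $i$, where $\varsigma$ is the identity or ReLU. Factors depending on $N$ can be absorbed in $V_j$.

\begin{prop}\label{prop:lower}
Let $N$ be even. There is a family of tasks satisfying Assumptions \ref{a:mom}--\ref{a:noise} with $P=\Lambda=2$, $s=R=\alpha=1$, $D=\kappa=4$ and $\epsilon_w=\sigma_w=\delta=0$, with the following property. Every unmasked polynomial transformer with $L\ge1$ layers, at most $W$ heads and MLP width at most $W$ has worst-case risk at least $\exp(-C3^LL(L+\log W))$.
\end{prop}
At bounded width, such a network needs $\Omega(\log\log N)$ layers to reach any polynomial rate. On the same tasks, Theorem~\ref{thm:main} gives risk $N^{-2}$ with a size bounded by an absolute constant. Both propositions are proved in Appendix~\ref{app:props}.

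\section{Proof of Theorem~\ref{thm:main}}

The transformer will approximate $\rho\beta_\Pi$, where $\beta_\Pi$ is the output of a short program and $\rho$ is close to one. Accordingly, we write
\begin{equation}\label{eq:dec}
\begin{split}
 \yTF-f_w(X_{N+1})={}&
 \underbrace{\yTF-\rho\psi_{N+1}^\top\beta_\Pi}_{\text{I. Construction}}
 +\underbrace{\psi_{N+1}^\top(\rho\beta_\Pi-\bs_w)}_{\text{II. Estimation}}\\
 &+\underbrace{\psi_{N+1}^\top\bs_w-f_w(X_{N+1})}_{\text{III. Approximation}}.
\end{split}
\end{equation}
We treat I and II in turn and then combine the bounds.

\subsection{Step I: Construction of the Transformer}

\begin{definition}[Program]
A program $\Pi$ has $\cO(1)$ registers, each holding a scalar or a vector in $\R^P$. One register starts at $b_N$ and the others at zero. A program of \emph{length} $T$ and \emph{guard} $\theta\in(0,1/2]$ is a fixed list of $T$ instructions. Each overwrites one register with one of the following:
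\begin{enumerate}
\item[(I1)] an affine function of the registers, or the ReLU of such a function;
\item[(I2)] the inner product of two registers, or a scalar register times a register;
\item[(I3)] $G_Nu$, for a vector register $u$;
\item[(I4)] $1/\clip_{[\theta,1/\theta]}(x)$, for a scalar register $x$.
\end{enumerate}
The output $\beta_\Pi$ is the final value of a designated vector register.
\end{definition}
Clipping, soft-thresholding and $\ell_1$ norms cost $\cO(1)$ instructions, also when the thresholds are held in registers. There is no branching, so the output is continuous in the data.

\begin{lemma}[Transformers run programs]\label{lem:compile}
Let $\Pi$ have length $T$ and guard $\theta$, and suppose that $\norm{\beta_\Pi}_\infty\le R$ on every prompt. For any $K,\gamma>0$, there are a continuous function $\rho=\rho(G_N,b_N)\in[1-\theta,1]$ and a narrow transformer with $\cO(T+\ell_N(\theta))$ layers, whose last token holds a vector $\widehat\beta$, such that:
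\begin{enumerate}
\item[(1)] on $K$-bounded prompts, $\norm{\widehat\beta-\rho\beta_\Pi}_2\le\gamma$ and $|\yTF-\rho\psi_{N+1}^\top\beta_\Pi|\le\gamma$;
\item[(2)] on every prompt, $\norm{\widehat\beta}_\infty\le R$ and $|\yTF|\le R\norm{\psi_{N+1}}_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tf}. The difficult instruction is (I4). We postpone all divisions to a single final one, and then use that $1/x$ is the mean of the exponential law with rate $x$. The causal mask provides $N+2$ quadrature nodes, on which one softmax head evaluates this mean with relative error $\cO(N^{-1/8})$. A bounded number of Newton steps turns this error into any fixed power of $1/N$.

\subsection{Step II: Statistical Rate of a Program of Bounded Length}

\begin{lemma}[Noise-blind oracle inequality]\label{lem:oracle}
Let $\zeta\in(0,1/2]$. There is a program, depending only on $P,s,\alpha,\kappa,R,\zeta$, with $\theta\le\zeta$ and with $T+\ell_N(\theta)$ bounded by \eqref{eq:depth}, that has the following properties. On every prompt, $\norm{\beta_\Pi}_\infty\le R$ and $\norm{\beta_\Pi}_2\le4R$. Suppose further that $\bs$ is supported in $S$, that $|S|\le s$ and $\norm{\bs}_2\le R$, that \eqref{eq:rsc} holds, and that $\omega\ge0$ satisfies
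\begin{equation}\label{eq:score}
 \langle b_N-G_N\bs,v\rangle\le\omega\Big(\sqrt\alpha\norm v_{G_N}+\alpha\norm v_2+\frac\alpha{\sqrt s}\norm v_1\Big),\qquad v\in\R^P.
\end{equation}
Then $\norm{\beta_\Pi-\bs}_2\le C(\omega+R\zeta)$.
\end{lemma}

The lemma is deterministic, and the program does not know $\omega$. It keeps a ball intended to contain $\bs$ and shrinks it repeatedly. Its moves are bounded by the decrease of the radius, so little harm is done after the radius falls below the noise level. Least squares refits let it jump over scales at which $\bs$ has no coefficient. Only $s+1$ groups of scales then have to be visited, which bounds the length. The proof is in Appendix~\ref{app:stat}.

\subsection{The Error-bound Analysis}

Apply Lemma~\ref{lem:compile} to the program of Lemma~\ref{lem:oracle}. The depth satisfies \eqref{eq:depth} for every choice of $K$ and $\gamma$. Fix a task $w$.

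\paragraph{Truncation and construction error.}
By Markov's inequality, the prompt fails to be $K$-bounded with probability at most $(2N+1)B_0^4/K^4$. On every prompt, $|\mathrm I|\le2R\sqrt P\norm{\psi_{N+1}}_2$. Cauchy--Schwarz gives
\[
 \E_w\mathrm I^2\le\gamma^2+4R^2PB_0^4\sqrt{2N+1}/K^2.
\]
Choose $K$ and $\gamma$ so that this is at most $\eTF^2/6$.

\paragraph{Estimation error.}
Let $\bar\epsilon^{\,2}=N^{-1}\sum_{i\le N}(f_w(X_i)-\psi_i^\top\bs_w)^2$. Let $\nu$ be the Euclidean norm of the $s$ entries of $N^{-1}\sum_{i\le N}\xi_i\psi_i$ that are largest in absolute value. The other entries have absolute value at most $\nu/\sqrt s$. Hence
\[
 \langle b_N-G_N\bs_w,v\rangle\le\bar\epsilon\norm v_{G_N}+\nu\big(\norm v_2+\norm v_1/\sqrt s\big),
\]
and \eqref{eq:score} holds with $\omega=\bar\epsilon/\sqrt\alpha+\nu/\alpha$. The vector $\Delta=\rho\beta_\Pi-\bs_w$ therefore has norm at most $C(\omega+R\zeta)$ on $\mathcal E$, and at most $5R$ everywhere. It is a function of the demonstrations, so
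\begin{align*}
 \E_w\mathrm{II}^2=\E_w\Delta^\top\Sigma\Delta
 &\le\Lambda\big(\E_w\norm\Delta_2^4\big)^{1/2}\\
 &\le C\Lambda\Big(\frac{\epsilon_w^2}\alpha+\frac{D\sigma_w^2s\log(eP/s)}{\alpha^2N}+R^2\zeta^2+R^2\sqrt\delta\Big).
\end{align*}
Here we used $\E_w\bar\epsilon^{\,4}\le\epsilon_w^4$, which follows from Jensen's inequality, and Lemma~\ref{lem:noise}.

\paragraph{Total error.}
Assumption~\ref{a:sparse} gives $\E_w\mathrm{III}^2\le\epsilon_w^2$. By \eqref{eq:dec}, the risk is at most three times the sum of these bounds. If the constant $c$ in $\zeta$ is small enough, the term in $\zeta^2$ contributes at most $\eTF^2/2$. This proves \eqref{eq:risk}. \qed

\section{Conclusion}

A causal softmax transformer can learn sparse signature functionals of dependent paths at the optimal rate without growing with its context. The additional precision that a long prompt demands is supplied by the positions in that prompt.

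These are expressivity results in real arithmetic, as in \cite{cgh}, and they say nothing about training. The weights depend on $N$. In Corollary~\ref{cor:cgh} they are polynomial in $N$, but with a very large exponent (Appendix~\ref{app:compile}). The network is also given $s$ and $\kappa$. We do not know whether the dependence of the depth on these two parameters is optimal.

\appendix

\section{The Sparse Regression Program and Its Analysis}\label{app:stat}

\subsection{Technical Lemmas}

We need the accelerated method of \cite{fista} with an arbitrary comparison point.

\begin{lemma}[Accelerated proximal gradient]\label{lem:fista}
Let $F=f+\lambda\norm\cdot_1$, where $\lambda\ge0$ and $f$ is convex with $2$-Lipschitz gradient. Starting from $x_0$, a fixed scheme of $k$ gradient evaluations, $k$ soft-thresholdings and $\cO(k)$ linear combinations yields $x_k$ with
$F(x_k)\le F(v)+4\norm{x_0-v}_2^2/k^2$ for every $v$.
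\end{lemma}
\begin{proof}
Let $t_0=1$ and define $t_i\in(0,1)$ by $(1-t_i)/t_i^2=1/t_{i-1}^2$. Then $t_i\le2/(i+2)$. Set $z_0=x_0$ and $y_i=(1-t_i)x_i+t_iz_i$. Let $x_{i+1}$ be the soft-thresholding of $y_i-\nabla f(y_i)/2$ at level $\lambda/2$, and let $z_{i+1}=x_i+(x_{i+1}-x_i)/t_i$. By \cite[Lemma~2.3]{fista}, $F(x_{i+1})\le F(x)+\norm{x-y_i}_2^2-\norm{x-x_{i+1}}_2^2$ for all $x$. Taking $x=(1-t_i)x_i+t_iv$ gives
\[
 F(x_{i+1})-F(v)\le(1-t_i)\big(F(x_i)-F(v)\big)+t_i^2\big(\norm{z_i-v}_2^2-\norm{z_{i+1}-v}_2^2\big).
\]
Divide by $t_i^2$ and sum over $i<k$.
\end{proof}

Given a map $H$ and a vector $h$, the \emph{guarded conjugate gradient} iteration starts at $z_0=0$, $q_0=p_0=h$, and sets
\begin{gather*}
 t_i=\frac{\norm{q_i}_2^2}{\langle p_i,Hp_i\rangle},\qquad z_{i+1}=z_i+t_ip_i,\\
 q_{i+1}=q_i-t_iHp_i,\qquad p_{i+1}=q_{i+1}+\frac{\norm{q_{i+1}}_2^2}{\norm{q_i}_2^2}p_i,
\end{gather*}
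where both divisions are performed by (I4).

\begin{lemma}[Guarded conjugate gradient]\label{lem:cg}
Let $H$ be a symmetric linear map on a space of dimension at most $k$, with $aI\preceq H\preceq I$ and $a>0$. Let $h$ lie in this space, with $\norm h_2\le\Theta$. If $\theta\le a\min\{\zeta^2,\Theta^{-2}\}$, then $\norm{Hz_i-h}_2\le\zeta$ for some $i\le k$.
\end{lemma}
\begin{proof}
The exact iteration has the following classical properties \cite{hs}. The residual $q_i=h-Hz_i$ vanishes for some $i\le k$, the norms $\norm{q_i}_{H^{-1}}$ do not increase, and $\langle q_i,p_{i-1}\rangle=\langle p_i,Hp_{i-1}\rangle=0$. It follows that
$a\norm{q_i}_2^2\le\langle p_i,Hp_i\rangle\le\norm{q_i}_2^2\le\Theta^2/a$.
As long as $\norm{q_i}_2>\zeta$, both denominators thus lie in $[\theta,1/\theta]$, and the guarded step is the exact one.
\end{proof}

The next lemma adapts an order statistics argument of \cite{blt} to martingale noise.

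\begin{lemma}[Largest noise scores]\label{lem:noise}
Under Assumptions \ref{a:rsc} and \ref{a:noise},
$(\E_w\nu^4\mathbf1_{\mathcal E})^{1/2}\le8D\sigma_w^2s\log(eP/s)/N$.
\end{lemma}
\begin{proof}
We may assume $\sigma_w>0$. Successive conditioning gives
$\E_w\exp(t\sum_i\psi_{ij}\xi_i-\sigma_w^2t^2N(G_N)_{jj}/2)\le1$.
Hence $U_j=\sum_i\psi_{ij}\xi_i/(\sigma_w\sqrt{DN})$ satisfies $\E_we^{tU_j}\mathbf1_{\mathcal E}\le e^{t^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/2)$ yields $\E_we^{U_j^2/4}\mathbf1_{\mathcal E}\le\sqrt2$.

The variable $V=N\nu^2/(4D\sigma_w^2s)$ is the mean of the $s$ largest values of $U_j^2/4$. By convexity, $e^V\le s^{-1}\sum_{j\le P}e^{U_j^2/4}$. Therefore $\P_w(\mathcal E,\,V>\log(\sqrt2P/s)+t)\le e^{-t}$, and
$(\E_wV^2\mathbf1_{\mathcal E})^{1/2}\le\log(\sqrt2P/s)+\sqrt2\le2\log(eP/s)$.
\end{proof}

\subsection{Contraction and Refitting}

We now work under the hypotheses of Lemma~\ref{lem:oracle}. Put $G=G_N/(\kappa\alpha)$, $b=b_N/(\kappa\alpha R)$ and $a=1/\kappa$, and divide $\bs$ and $\omega$ by $R$. Then $\norm{\bs}_2\le1$, $0\preceq G\preceq I$, and $\norm v_G^2\ge a\norm v_2^2$ on $\mathcal C(S)$. The vector $g=b-G\bs$ satisfies
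\begin{equation}\label{eq:score2}
 \langle g,v\rangle\le\omega\big(\sqrt a\norm v_G+a\norm v_2+a\norm v_1/\sqrt s\big).
\end{equation}
Taking $v=g_S$ and $v=g$ shows that $\norm{g_S}_2\le3\omega$ and $\norm g_2\le3\sqrt P\omega$.

The state of the program is a center $x\in\R^P$ and a radius $r\in(0,1]$. Set
\[
 r_\star=2^{12}\omega+\zeta,
\]
and call a state \emph{good} if $r>r_\star$ and $\norm{x-\bs}_2\le r$. In the next two lemmas we assume that
\begin{equation}\label{eq:guard}
 \theta\le\min\{r/(32\sqrt s),\ a\zeta^2,\ a/16\}.
\end{equation}

Under \eqref{eq:score2}, the error of a single Lasso solution may leave $\mathcal C(S)$, where no curvature is available. We therefore average solutions with several penalties, so that the $\ell_1$ norm of the average barely exceeds that of $\bs$.

\begin{lemma}[Contraction]\label{lem:contract}
From $(x,r)$, one can compute in $\cO(\sqrt\kappa\log(2s))$ instructions a vector $z$ such that $\norm{z-\bs}_2\le r/4$ whenever $(x,r)$ is good.
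\end{lemma}
\begin{proof}
\emph{The computation.}
Put $\eta=2^{-12}a$, $\gamma=\eta r^2$, $\lambda_j=2^j\eta r/\sqrt s$ and $m=\lceil\log_2(256\sqrt s)\rceil$. Let
\[
 J(u)=\tfrac12\norm u_G^2-b^\top u+\tfrac\eta2\norm{u-x}_2^2+\lambda_0\norm u_1.
\]
For $0\le j\le m$, let $u_j$ be the result of $\lceil2/\sqrt\eta\rceil$ steps of Lemma~\ref{lem:fista}, started at $x$ and applied to $J+\lambda_j\norm\cdot_1$. Define $\Phi(u)=(J(u)-J(u_0)+22\gamma)/(32\gamma)$. Starting from $t_0=1/2$ and $z_0=u_0$, compute
\[
 t_j=\frac{2t_{j-1}}{2t_{j-1}+\Phi(u_j)},\qquad z_j=(1-t_j)z_{j-1}+t_ju_j,
\]
and output $z=z_m$. The $u_j$ are processed one at a time, so $\cO(1)$ registers suffice.

\emph{Bounds on the objective.}
Let the state be good, so that $a\omega\le\eta r$ and $a\omega^2\le\gamma$. For a point $u$, write
\[
 \Delta=u-\bs,\quad y=\norm\Delta_2/r,\quad F(u)=J(u)-J(\bs),\quad e(u)=\norm u_1-\norm{\bs}_1.
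\]
The first two terms of $J$ contribute $\frac12\norm\Delta_G^2-\langle g,\Delta\rangle$ to $F(u)$. Moreover,
\begin{gather*}
 \langle g,\Delta\rangle\le\tfrac14\norm\Delta_G^2+\gamma+\gamma y+\lambda_0\norm\Delta_1,\qquad
 \lambda_0e(u)\ge\lambda_0\norm\Delta_1-2\gamma y,\\
 \tfrac\eta2\big(\norm{u-x}_2^2-\norm{\bs-x}_2^2\big)\ge\gamma(y^2/2-y).
\end{gather*}
Combining these bounds gives, for every $u$,
\begin{equation}\label{eq:Flow}
 F(u)\ge\tfrac14\norm\Delta_G^2+\gamma(y^2/2-4y-1)\ge\tfrac14\norm\Delta_G^2-9\gamma.
\end{equation}
On the other hand, Lemma~\ref{lem:fista} with $v=\bs$ gives $F(u_j)+\lambda_je(u_j)\le\gamma$. Since $e(u)\ge-\sqrt s\norm\Delta_2$, at $u=u_0$ we get $F(u_0)\le\gamma(1+y)$. With \eqref{eq:Flow} this forces $y\le11$, so $-9\gamma\le F(u_0)\le12\gamma$. Writing $E_j(u)=\lambda_je(u)/(32\gamma)$, we conclude that
\begin{equation}\label{eq:Phi}
 \Phi\ge1/32\ \text{ everywhere},\qquad \Phi(u_j)+E_j(u_j)\le1.
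\end{equation}
As $e\ge-\sqrt s$ and $\lambda_m\le512\eta r$, we also have $\Phi(u_j)\le1+16\sqrt s/r$. By \eqref{eq:guard}, the divisions by $r$ and by $2t_{j-1}+\Phi(u_j)$ are therefore exact, and $t_j\in(0,1)$.

\emph{The averaging step.}
We claim that $\Phi(z_j)\le2(1-t_j)$ and $E_j(z_j)\le t_j$. For $j=0$, this follows from $\Phi(u_0)=11/16$ and \eqref{eq:Phi}. The functions $\Phi$ and $E_j=2E_{j-1}$ are convex, and $t_j\Phi(u_j)=2t_{j-1}(1-t_j)$. By induction,
\begin{align*}
 \Phi(z_j)&\le2(1-t_j)(1-t_{j-1})+t_j\Phi(u_j)=2(1-t_j),\\
 E_j(z_j)&\le2(1-t_j)t_{j-1}+t_j\big(1-\Phi(u_j)\big)=t_j.
\end{align*}
At $j=m$, the claim gives $F(z)\le54\gamma$ and $e(z)\le32\gamma/\lambda_m\le r/8$.

Now let $\Delta=z-\bs$. If $\Delta\in\mathcal C(S)$, then \eqref{eq:Flow} gives $\norm\Delta_2^2\le252\gamma/a\le r^2/16$. Otherwise $e(z)\ge\norm{\Delta_{S^c}}_1-\norm{\Delta_S}_1\ge\frac35\norm\Delta_1$, and $\norm\Delta_2\le5r/24$.
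\end{proof}

Let $\mu(r)=\max\{|\bs_j|:|\bs_j|<4r\}$. This set contains zero because $s<P$.

\begin{lemma}[Refitting]\label{lem:refit}
From $(x,r)$, one can generate in $\cO(s)$ instructions a sequence of pairs $(z_i,r_i)$, $0\le i\le s$, with $r_i\ge\zeta$. If $(x,r)$ is good, then:
\begin{enumerate}
\item[(a)] $\norm{z_i-\bs}_2\le\max\{r_i,6\omega\}$ for every $i$;
\item[(b)] if $\mu(r)\le r$, then $r_i\le9\kappa^2P\max\{\mu(r),r_\star\}$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m_j=(|x_j|/r-2)_+$. Let $\mathsf M(v)$ be obtained by clipping each $v_j$ to $[-m_j\norm v_1,m_j\norm v_1]$. Run $s$ guarded conjugate gradient steps with $Hv=\mathsf M(Gv)$ and $h=\mathsf M(b)$. To each iterate $z_i$, attach $r_i=2\kappa\norm{Gz_i-b}_1+\zeta$.

(a) In a good state, $m_j=0$ for $j\notin S$. Each $z_i$ is a linear combination of values of $\mathsf M$, whether or not $\mathsf M$ is linear. Thus $\Delta=z_i-\bs$ is supported in $S$, so $\norm\Delta_1\le\sqrt s\norm\Delta_2$ and $\norm\Delta_2\le\sqrt\kappa\norm\Delta_G$. By \eqref{eq:score2},
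\[
 \norm\Delta_G^2=\langle Gz_i-b+g,\Delta\rangle\le\big(\sqrt\kappa\norm{Gz_i-b}_2+3\omega\sqrt a\big)\norm\Delta_G.
\]
Hence $\norm\Delta_2\le r_i/2+3\omega$, which proves (a).

(b) Write $\mu=\mu(r)$ and $A=\{j:|\bs_j|\ge4r\}\subseteq S$. We have $|x_j|\ge3r$ on $A$ and $|x_j|\le2r$ off $A$. So $\mathsf M$ is the coordinate projection onto $A$, and $aI\preceq G_{AA}\preceq I$. Also $\norm{b_A}_2\le1+3\omega\le4$. By Lemma~\ref{lem:cg}, some iterate $z=z_i$, supported in $A$, satisfies $\norm{(Gz-b)_A}_2\le\zeta$. From
\[
 G_{AA}(z-\bs)_A=(Gz-b)_A+g_A+G_{AA^c}\bs_{A^c}
\]
we get $\norm{(z-\bs)_A}_2\le\kappa(\zeta+\norm g_2+\sqrt s\mu)$. Therefore
\[
 \norm{Gz-b}_2\le\norm{z-\bs}_2+\norm g_2\le2\kappa(\zeta+\norm g_2+\sqrt s\mu)\le2\kappa\sqrt P(r_\star+\mu).
\]
This gives $r_i\le4\kappa^2P(r_\star+\mu)+\zeta$, and (b) follows.
\end{proof}

\subsection{Proof of the Oracle Inequality}

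\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
\emph{The program.}
Start at $(x,r)=(0,1)$. A \emph{proposal} $(z,\tilde r)$ changes the state to
\[
 (x',r')=(1-t)(x,r)+t(z,\tilde r),\qquad
 t=\clip_{[0,1]}\min\Big\{4-\frac{\norm{z-x}_2^2}{r^2},\ 2-\frac{4\tilde r}r\Big\}.
\]
A \emph{contraction} proposes $(z,r/4)$, with $z$ from Lemma~\ref{lem:contract}. A \emph{refit} proposes in turn the pairs that Lemma~\ref{lem:refit} generates from the state at which the refit begins. Consider two schedules:
\begin{enumerate}
\item[(A)] $s+1$ rounds, each a refit followed by $\lceil\log_4(144\kappa^2P)\rceil$ contractions;
\item[(B)] $\lceil\log_4(1/\zeta)\rceil$ contractions.
\end{enumerate}
Their lengths are $\cO(T_*)$, with $T_*=L_0$ and $T_*=\sqrt\kappa\log(2s)\log(1/\zeta)$ respectively. Use the one with the smaller $T_*$, and output $\beta_\Pi=R\clip_{[-1,1]}(x)$.

If the schedule has $k$ contractions, set $\theta=\zeta^24^{-k}/(32\kappa\sqrt s)$. On every prompt the radius stays at least $\zeta4^{-k}$, so \eqref{eq:guard} holds and division by $r$ is exact. Since $\log(1/\theta)\le2\log(1/\zeta)+CT_*$, we have $\ell_N(\theta)\le C(\ell_N(\zeta)+T_*)$. Together with $\ell_N(\zeta)\le C\log(1/\zeta)$, this gives the bound \eqref{eq:depth}.

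\emph{Bounded movement.}
If $t>0$, then $\tilde r<r/2$ and $\norm{z-x}_2<2r\le4(r-\tilde r)$. Hence, on every prompt, the radius does not increase and
\begin{equation}\label{eq:nested}
 \norm{x'-x}_2\le4(r-r').
\end{equation}
Summing over all proposals gives $\norm{\beta_\Pi}_2\le4R$.

\emph{Accuracy above the noise level.}
We show by induction that every state with $r>r_\star$ is good. This is true of the initial state. Consider a proposal made at radius $r>r_\star$, and suppose that all states so far are good. Lemmas \ref{lem:contract} and \ref{lem:refit}(a) give $\norm{z-\bs}_2\le\max\{\tilde r,r_\star/4\}$.

If $\tilde r\le r/4$, then $\norm{z-x}_2\le5r/4$, so $t=1$. If $\tilde r>r/4$, then $\norm{z-\bs}_2\le\tilde r$, and convexity gives $\norm{x'-\bs}_2\le r'$. In both cases,
\begin{equation}\label{eq:step}
 \norm{x'-\bs}_2\le\max\{r',r_\star\},\qquad r'\le4\tilde r.
\end{equation}
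This completes the induction. It also shows that a contraction divides any radius $r>r_\star$ by four.

\emph{The radius reaches the noise level.}
Suppose that all radii exceed $r_\star$. Under (B), the last radius is then at most $\zeta\le r_\star$, a contradiction.

Under (A), consider a round that starts at radius $r$, and let $\mu=\mu(r)$. After the refit, the radius is at most $36\kappa^2P\max\{\mu,r_\star\}$. This is trivial if $\mu>r$, and otherwise follows from Lemma~\ref{lem:refit}(b) and \eqref{eq:step}. The round therefore ends at a radius $r'\le\max\{\mu,r_\star\}/4$. As $r'>r_\star$, we must have $4r'\le\mu<4r$. So the set $\{j:|\bs_j|\ge4r\}$ gains an element in each of the $s+1$ rounds. This contradicts $|S|\le s$.

\emph{Conclusion.}
The first state with $r\le r_\star$ satisfies $\norm{x-\bs}_2\le r_\star$, by \eqref{eq:step} or because it is the initial state. By \eqref{eq:nested}, the center moves by at most $4r_\star$ afterwards. Clipping does not increase the distance to $\bs$. Undoing the normalization gives $\norm{\beta_\Pi-\bs}_2\le5(2^{12}\omega+R\zeta)$.
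\end{proof}

\section{Construction of the Transformer}\label{app:tf}

We first realize the instructions that involve no division, together with one new instruction supplied by the mask. We then use it to divide, and assemble the network.

\subsection{Masked Softmax Realization of the Instructions}

Put $n=N+2$ and
\[
 m_N(x)=\frac{\sum_{k=0}^{n-1}z_ke^{-xz_k}}{\sum_{k=0}^{n-1}e^{-xz_k}},\qquad z_k=\frac{k\sqrt n}{n-k}.
\]
A \emph{division-free} program uses (I1)--(I3) and the instruction $x\mapsto m_N(x)$.

\begin{lemma}[Division-free programs]\label{lem:layers}
For a division-free program of length $T$, there are narrow transformers with $\cO(T)$ layers, indexed by $\tau>0$, whose last token holds values that converge to the final registers as $\tau\downarrow0$. For each $K$, the convergence is uniform over $K$-bounded prompts. Instructions \textup{(I1)} are executed exactly.
\end{lemma}
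\begin{proof}
Divide the block $\mathbf0$ into the registers, a scratch vector, a vector storing $b_N$, and a scalar $p$. In the first layer, a head with zero scores and value $b_{\rm d}+b_{\rm q}$ writes $p_i=i/(i+1)$ into token $i$, for $0\le i<n$. At tokens $0,\ldots,N$, the rest of the block will remain exactly zero.

\emph{Affine maps and ReLU.}
Since $u=\ReLU(u)-\ReLU(-u)$, an MLP can erase a register with $2P$ units and write its new value with $2P$ more. Constants are written as multiples of $b_{\rm q}$, so earlier tokens are unaffected. In the remaining cases, attention adds the result to the scratch vector, and an MLP of the same kind moves it to its destination and clears the scratch vector.

\emph{Products.}
Let $u,v,v'$ be registers or $b_{\rm q}$. Take two heads with query $u$, keys $\pm\tau v$ and values $\pm v'/(2\tau\phi'(0))$, where $\phi(t)=e^t/(N+1+e^t)$. Earlier tokens see only zero values. The last token receives
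\[
 \frac{\phi(\tau\langle u,v\rangle)-\phi(-\tau\langle u,v\rangle)}{2\tau\phi'(0)}\,v'\longrightarrow\langle u,v\rangle v'.
\]
This covers both forms of (I2).

\emph{The Gram matrix.}
Following \cite[Lemma~B.1]{cgh}, take two heads with query $[u;b_{\rm q}]$. A token with feature $\psi$ and label $Y$ has keys $[\pm\tau\psi;\mp\tau Y+2(b_{\rm d}+2b_{\rm q})\log\tau]$ and values $\pm\psi/(2\tau^3N)$. At earlier tokens the query vanishes, so the two heads cancel. Write $a_i=\psi_i^\top u-Y_i$ for $i\le N$, and $a_{N+1}=\psi_{N+1}^\top u$. The last token receives
\[
 \sum_\pm\frac{\pm1}{2\tau N}\,
 \frac{\sum_{i=1}^Ne^{\pm\tau a_i}\psi_i+\tau^2e^{\pm\tau a_{N+1}}\psi_{N+1}}
 {1+\tau^2\sum_{i=1}^Ne^{\pm\tau a_i}+\tau^4e^{\pm\tau a_{N+1}}}\longrightarrow G_Nu-b_N.
\]
One initial use with $u=0$ loads $b_N$. Adding the stored $b_N$ then gives (I3).

\emph{The map $m_N$.}
One head has query $x$, key $n^{3/2}p$ and value $-n^{3/2}p$. The other has zero scores and value $n^{3/2}p$. At earlier tokens $x=0$, and the heads cancel. Since $n^{3/2}(p_{n-1}-p_{n-1-k})=z_k$, the last token receives exactly $m_N(x)$ plus a constant depending only on $N$. The MLP subtracts this constant.

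Each limit is continuous in the registers and the prompt, and each convergence is uniform on bounded sets. Both properties pass to finite compositions.
\end{proof}

\subsection{Division by the Causal Mask}

\begin{lemma}[Attention as quadrature]\label{lem:quad}
If $q=n^{-1/8}\le1/3$, then $|1-x\,m_N(x)|\le q$ for all $x\in[q,1]$.
\end{lemma}
\begin{proof}
Let $h=n^{-1/2}=q^4$. The increasing map $t\mapsto t/(1-ht)$ sends $[0,nh)$ onto $[0,\infty)$, and sends $kh$ to $z_k$. A Riemann sum of mesh $h$ differs from the integral by at most $h$ times the total variation. Changing variables, we obtain
\[
 \Big|h\sum_{k=0}^{n-1}F(z_k)-\int_0^\infty\frac{F(z)}{(1+hz)^2}\,\mathrm dz\Big|\le h\operatorname{TV}(F).
\]
Apply this to the probability densities $F_0(z)=xe^{-xz}$ and $F_1(z)=x^2ze^{-xz}$. Both have total variation at most $1$ and mean at most $2/x$. As $1-2hz\le(1+hz)^{-2}\le1$, both integrals lie in $[1-4h/x,1]$. Both sums therefore lie in $[1-5q^3,1+q^3]$. Their ratio is $x\,m_N(x)$, and it differs from $1$ by at most $6q^3/(1-5q^3)\le q$.
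\end{proof}

\begin{lemma}[Reciprocal]\label{lem:recip}
Let $\theta\in(0,1/2]$. A division-free program of length $\cO(\ell_N(\theta))$ computes from any $x\in[\theta,1]$ a number $y$ with $1-\theta\le xy\le1$.
\end{lemma}
\begin{proof}
Let $q=n^{-1/8}$ if $n\ge3^8$, and $q=1/2$ otherwise. Let $k\ge1$ be the least integer with $q^{2^k}\le\theta$. Since $\log(1/q)\ge c\log(N+1)$, we have $k=\cO(\ell_N(\theta))$.

For $0<a\le1/2$, let $\chi_a$ equal $1/a$ on $(-\infty,a/2]$ and $1$ on $[a,\infty)$, and interpolate linearly in between. Then $t\mapsto t\chi_a(t)$ maps $[a^2,1]$ into $[a,1]$. This is clear outside $[a/2,a]$. On that interval the map is concave, is at most $t/a\le1$, and has endpoint values $1/2$ and $a$.

Start at $y=1$ and apply $y\leftarrow y\chi_a(xy)$ for $a=q^{2^{k-1}},\ldots,q^2,q$. Then $xy\in[q,1]$. If $n\ge3^8$, apply $y\leftarrow y\,m_N(xy)$ once. In either case $|1-xy|\le q$, by Lemma~\ref{lem:quad} or because $q=1/2$. Each Newton step $y\leftarrow y(2-xy)$ squares $1-xy$. After $k$ such steps, $0\le1-xy\le\theta$.
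\end{proof}

\subsection{Transformers Run Programs}\label{app:compile}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
We use the classical device of a common denominator. Keep a scalar $\mathsf d$, initially $1$, and store $\mathsf d$ times the true value of each register. Each instruction is replaced by $\cO(1)$ division-free ones, as follows.

For (I1), multiply the constant term by $\mathsf d$; this suffices because ReLU is positively homogeneous. Instruction (I3) is unchanged. For (I2), form the product of the stored values, and multiply every other register and $\mathsf d$ itself by $\mathsf d$. For (I4), clip the stored argument to $[\theta\mathsf d,\mathsf d/\theta]$. This yields $\mathsf dx'$, where $x'=\clip_{[\theta,1/\theta]}(x)$. Write $\theta\mathsf d^2$ in the destination, and multiply every other register and $\mathsf d$ by $\theta\mathsf dx'$. The new denominator is $\mathsf d'=\theta\mathsf d^2x'$, so the destination holds $\mathsf d'/x'$, as required.

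In all cases $\theta^2\mathsf d^2\le\mathsf d'\le1$. Thus $\theta^2\mathsf d'\ge(\theta^2\mathsf d)^2$, and the final denominator lies in $[\theta',1]$ with $\theta'=\theta^{2^{T+1}}$. Lemma~\ref{lem:recip} computes $y$ with $\rho:=\mathsf dy\in[1-\theta,1]$, using $\cO(\ell_N(\theta'))=\cO(T+\ell_N(\theta))$ instructions. Multiplying the stored output by $y$ gives $\rho\beta_\Pi$.

Realize this division-free program by Lemma~\ref{lem:layers}, and clip the result to $[-R,R]^P$ to obtain $\widehat\beta$. One more product layer, with the feature block as its query, approximates $\psi_{N+1}^\top\widehat\beta$. Finally, $\cO(1)$ MLP blocks clip this number to $[-R\norm{\psi_{N+1}}_1,R\norm{\psi_{N+1}}_1]$ and write it in the label coordinate. These blocks may alter earlier tokens, but no attention follows them. The clipping is exact, which proves (2). It does not change the limiting values, so (1) holds for small $\tau$.
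\end{proof}

\paragraph{Size of the weights.}
Let $L$ be the depth, and let $\Gamma\ge2$ bound $N,P,K,R,1/\gamma,1/\theta$ and the coefficients in $\Pi$. The coefficients introduced by Lemma~\ref{lem:recip} are at most $\Gamma^{2^{\cO(L)}}$. Suppose that the registers and coefficients are bounded by $U\ge\Gamma$. By the formulas in Lemma~\ref{lem:layers}, one instruction then has values and Lipschitz constant at most $U^C$, and its layers err by at most $\tau U^C$ when $\tau\le U^{-C}$. By induction, $\tau=\Gamma^{-2^{\cO(L)}}$ suffices, and all weights are at most $\Gamma^{2^{\cO(L)}}$. In Corollary~\ref{cor:cgh}, with the other parameters fixed, $L$ is bounded and $\Gamma$ is polynomial in $N$.

\subsection{In-Context Lasso and the Lower Bound}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
Consider a $K$-bounded prompt. Let $u^\circ$ minimize $J_\lambda+\frac12\Gamma^{-5}\norm\cdot_2^2$ on the box $[-R,R]^P$. Then $J_\lambda(u^\circ)$ is within $\gamma/4$ of the minimum of $J_\lambda$ on the box. Each coordinate of $u^\circ$ equals $-R$, $0$ or $R$, or lies in $(-R,0)$ or $(0,R)$. This gives $5^P$ patterns.

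For a pattern, let $A$ index the coordinates of the last two kinds, let $\iota$ be their signs, and let $u'$ hold the prescribed values off $A$ and zero on $A$. For the true pattern, $u^\circ_A$ solves
\[
 \big((G_N)_{AA}+\Gamma^{-5}I\big)z=(b_N-G_Nu')_A-\lambda\iota.
\]
The matrix has spectrum in $[\Gamma^{-5},2\Gamma^2]$, the right side has norm at most $\Gamma^C$, and $J_\lambda$ is $\Gamma^C$-Lipschitz on the box. For each pattern, divide the system by $2\Gamma^2$ and run $P$ guarded conjugate gradient steps. Add $u'$ to each iterate and clip to the box to form a candidate. Let $\theta=\Gamma^{-C'}$, with $C'$ a large absolute constant. By Lemma~\ref{lem:cg}, some candidate has objective at most $J_\lambda(u^\circ)+\gamma/4$.

Start at $u=0$, and for each candidate $z$ replace $u$ by $u+t(z-u)$, where $t=\clip_{[0,1]}(4(J_\lambda(u)-J_\lambda(z))/\gamma)$. By convexity, $J_\lambda(u)$ never increases, and after this update it is at most $J_\lambda(z)+\gamma/4$. The program has length $\cO(P5^P)$, and its output is $3\gamma/4$-suboptimal. On every prompt the output lies in the box. Apply Lemma~\ref{lem:compile} with tolerance $\theta$. For $C'$ large, the objective changes by at most $\gamma/4$ and the readout error is at most $\gamma$.
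\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $d=M=1$, so that $\psi(X)=(1,X(1)-X(0))$. For $w\in[1,2]$, let $Z$ be linear on each $[i-1,i]$, with increment $(-1)^iw$ for $i\le N$ and increment $1$ afterwards. Let $f_w(X)=(X(1)-X(0))/w$ and $\xi_i=0$. Then $G_N=\operatorname{diag}(1,w^2)$ and $\bs_w=(0,1/w)$, and the assumptions hold with the stated constants. The prompt is deterministic and affine in $w$, and the target is $1/w$.

The prompt has four distinct tokens, and an unmasked layer keeps equal tokens equal. A layer at most triples the degree in $w$. It applies ReLU to at most $16W$ distinct scores and $4W$ distinct hidden units, so it splits each polynomial piece into at most $(17W3^L)^2$ pieces. Hence the prediction is a polynomial of degree less than $k=3^L+1$ on an interval of length $l\ge(17W3^L)^{-2L}$.

Take the $k$-th finite difference with step $l/k$ on this interval. It annihilates the polynomial. For $1/w$, its absolute value is at least $k!\,(l/k)^k2^{-k-1}\ge\frac12(l/2e)^k$. The absolute values of its coefficients sum to $2^k$. The prediction error is therefore at least $\frac12(l/4e)^k$ for some $w$. Squaring gives the claim.
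\end{proof}

\end{document}
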